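# A Short Proof and a Correction of the Hu–Ralph Convergence Theorem for Penalty Methods with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Ralph (Ref. 1) state three results on feasible limit points of a general $C^2$ penalty method for mathematical programs with complementarity constraints (MPCC). Under the MPCC linear independence constraint qualification, such a point is C-stationary. It is M-stationary if the iterates satisfy a weak second order condition, and B-stationary if upper level strict complementarity holds as well. We give a short proof, based on a single right inverse of the active Jacobian. The first assertion is proved as stated. The other two are false as stated, as we show by an example, and we prove them under one additional bound on the second derivatives of the penalty function. This bound is automatic for separable penalty functions that are analytic near the positive half-axes, including both examples of Ref. 1.

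**Key Words.** Complementarity constraints, penalty methods, M-stationarity, B-stationarity, linear independence constraint qualification.

## 1 Introduction

Complementarity constraints occur in bilevel programming and in equilibrium models from mechanics and economics. They lead to the MPCC

$$\min\ f(z)\quad\text{s.t.}\quad g(z)\le 0,\quad h(z)=0,\quad G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0, \tag{1}$$

where $f,g,h,G,H$ are $C^2$ maps from $\mathbb R^n$ to $\mathbb R,\mathbb R^p,\mathbb R^q,\mathbb R^m,\mathbb R^m$, respectively. The last constraint makes the usual constraint qualifications fail, so (1) is commonly approximated by a sequence of ordinary nonlinear programs.

Fukushima and Pang (Ref. 2) analyzed such a sequence obtained by smoothing, and Scholtes (Ref. 3) one obtained by regularization. Hu and Ralph (Ref. 1, Theorem 2.1) carried their analysis over to a class of penalty terms $\rho\,\psi(G(z),H(z))$ described by three axioms, Conditions A–C below. Related theorems are known for methods based on the product $G^TH$ (Refs. 4–7), the squared Fischer–Burmeister function (Ref. 8) and the D-gap function (Ref. 9). Each of these concerns a particular penalty, and we know of no other proof for the general class.

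Our proof rests on one observation: the multipliers of the constraints that are inactive in the limit are negligible compared with the others. A right inverse of the active Jacobian then does the rest. Its transpose shows that the multipliers converge, and the matrix itself gives the direction needed for the second order test.

The theorem of Ref. 1 also needs a correction. Its proof sets to zero certain second derivative terms, (12e–f) there, which need not vanish and can change the conclusion. **The M- and B-stationarity assertions are false under Conditions A–C alone, so we do not prove them in that generality.** We prove them under a further Condition E, which follows from A and B for separable penalties that are analytic near the positive half-axes. The C-stationarity assertion needs no change.

Sections 1.1 and 1.2 fix the terminology. Section 2 contains the main result, Theorem 2.1, and verifies Condition E for the class just mentioned. Section 3 gives the counterexample.

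### 1.1 Stationarity Conditions

Collect the constraint functions as

$$W=(G,H),\qquad c=(G,H,-g,-h).$$

For an index $a\le 2m$, let $a'=a\pm m$ be its partner, so that $\{c_a,c_{a'}\}=\{G_i,H_i\}$ for some $i$. For a vector-valued map, $\nabla$ denotes the Jacobian.

Let $\bar z$ be feasible for (1), and put

$$I=\{a: c_a(\bar z)=0\},\qquad J=\{a: c_a(\bar z)>0\}.$$

An index $a\le 2m$ is *biactive* if $a,a'\in I$. The *MPCC-LICQ* holds at $\bar z$ if $\nabla c_I(\bar z)$ has full row rank. An *MPCC multiplier* is a vector $\bar u$ such that

$$\nabla f(\bar z)=\nabla c(\bar z)^T\bar u,\qquad \bar u_J=0,\qquad \bar u_a\ge 0\ \text{ for the components of } -g.$$

Under the MPCC-LICQ there is at most one. As in Ref. 1 (see also Ref. 10), $\bar z$ is called

- *C-stationary* if it has a multiplier with $\bar u_a\bar u_{a'}\ge0$ for every biactive $a$;
- *M-stationary* if, in addition, no biactive $a$ has $\bar u_a<0$ and $\bar u_{a'}<0$;
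- *B-stationary* if it has a multiplier with $\bar u_a\ge 0$ for every biactive $a$.

The last property is now usually called strong stationarity. *Upper level strict complementarity* (ULSC) means that there is a multiplier with $\bar u_a\ne0$ for every biactive $a$.

### 1.2 The Penalty Method

Let $\psi$ be a $C^2$ function of $w=(x,y)\in\mathbb R^{2m}$, with partial derivatives $\psi_a$ and $\psi_{ab}$. For $\rho>0$, the penalty problem is

$$\min\ f(z)+\rho\,\psi(W(z))\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad W(z)\ge0. \tag{2}$$

Its Lagrangian is $L=f+\rho\,\psi\circ W-\zeta^Tc$. A feasible point $z$ of (2) is *stationary* if $\nabla_zL=0$ for some $\zeta$ such that $\zeta_a\ge0$ and $\zeta_ac_a(z)=0$ for all inequality constraints. The *weak second order necessary condition* (WSONC) holds at $z$ if, for such a $\zeta$,

$$d^T\nabla^2_{zz}L\,d\ge0\quad\text{whenever } \nabla c_a(z)^Td=0 \text{ for all } a \text{ with } c_a(z)=0.$$

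## 2 Convergence of the Penalty Method

In our notation, the assumptions of Ref. 1 are the following.

**Condition A.** For $w=(x,y)\ge0$, we have $\psi(w)\ge0$, and $\psi(w)=0$ exactly when $x^Ty=0$.

**Condition B.** For $w\ge0$, we have $\psi_a(w)=0$ if $w_{a'}=0$, and $\psi_a(w)>0$ if $w_a,w_{a'}>0$.

**Condition C.** Let $0\le w^k\to\bar w$ with $w^k_a,w^k_{a'}>0$, and evaluate derivatives at $w^k$.

(a) If $\bar w_a>0=\bar w_{a'}$, then $\psi_a/\psi_{a'}\to0$.

(b) If $a\le m$, $\bar w_a=\bar w_{a'}=0$ and $\psi_a/\psi_{a'}\to\tau\in(0,\infty)$, then there is $\sigma>0$ such that

$$(v^k)^T\nabla^2\psi\,v^k/\psi_a^3\to-\infty.$$

Here $v^k$ has entries $\psi_a$ and $-\sigma\psi_{a'}$ in positions $a$ and $a'$, and zeros elsewhere.

Ref. 1 prints the premise of C(b) as $\bar w=0$, but explains and applies the condition at each biactive pair, as we do. For separable $\psi$ the two readings agree, and our counterexample satisfies both.

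Condition C(b) controls only a $2\times2$ block of $\nabla^2\psi$. The following additional condition concerns the variables that stay positive in the limit.

**Condition E.** For each $\bar w=(\bar x,\bar y)\ge0$ with $\bar x^T\bar y=0$, there is $\Gamma$ such that all $w\ge0$ near $\bar w$ satisfy

$$|\psi_{ab}(w)|\le\Gamma\sum_{j:\,w_j>0}\psi_j(w)\qquad\text{whenever } \bar w_a>0 \text{ and } \bar w_{b'}=0.$$

**Theorem 2.1** *Let $\psi$ satisfy Conditions A–C, and let $z^k$ be stationary for (2) with $\rho=\rho_k\uparrow\infty$. Let $\bar z$ be a limit point of $\{z^k\}$ that is feasible for (1) and satisfies the MPCC-LICQ. Then:*

*(i) $\bar z$ is C-stationary;*

*(ii) if WSONC holds at every $z^k$ and $\psi$ satisfies Condition E, then $\bar z$ is M-stationary;*

*(iii) if the hypotheses of (ii) hold and ULSC holds at $\bar z$, then $\bar z$ is B-stationary.*

**Proof.** Pass to a subsequence with $z^k\to\bar z$, and take $k$ large. Derivatives of $\psi$ are evaluated at $w^k=W(z^k)$, and vectors in $\mathbb R^{2m}$ are padded with zeros to the length of $c$ when necessary. By the MPCC-LICQ, the matrices $A_k=\nabla c_I(z^k)$ have right inverses

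$$R_k=A_k^T(A_kA_k^T)^{-1},$$

and these converge. Let $\zeta^k$ be a multiplier at $z^k$, chosen in (ii) to satisfy WSONC. With $u^k=\zeta^k-\rho_k\nabla\psi$, stationarity reads

$$\nabla f(z^k)=\nabla c(z^k)^Tu^k. \tag{3}$$

For $a\le2m$, complementary slackness and Condition B give

$$u_a^k=-\rho_k\psi_a\ \text{ if } w_a^k>0,\qquad u_a^k=\zeta_a^k\ge0\ \text{ if } w_{a'}^k=0. \tag{4}$$

Thus, if $w^k_a$ and $w^k_{a'}$ are both positive, then $u^k_a$ and $u^k_{a'}$ are both negative. If only $w^k_a$ is positive, then $u^k_a=0$. If neither is positive, then $u^k_a,u^k_{a'}\ge0$. In every case $u^k_au^k_{a'}\ge0$.

(i) Let $a\in J$. Either $u^k_a=0$, or $a\le 2m$ and $w^k_a,w^k_{a'}>0$. In the latter case $u^k_a=(\psi_a/\psi_{a'})\,u^k_{a'}$, and $a'\in I$ because $\bar z$ is feasible. Hence $\|u^k_J\|=o(1)\|u^k_I\|$ by Condition C(a). Multiplying (3) by $R_k^T$ now gives

$$u^k_I=R_k^T\nabla f(z^k)+o(1)\|u^k_I\|. \tag{5}$$

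The first term on the right converges. So $u_I^k$ is bounded, the last term tends to zero, and $u^k$ converges to some $\bar u$ with $\bar u_J=0$. Equation (3), the inequalities $u^k_au^k_{a'}\ge0$ and the signs of the multipliers of $-g$ all pass to the limit. Thus $\bar z$ is C-stationary.

(ii) Suppose that $\bar u_i,\bar u_{i'}<0$ for some biactive $i\le m$. By the three cases following (4), we have $w^k_i,w^k_{i'}>0$, so $\rho_k\psi_i$ and $\rho_k\psi_{i'}$ have positive finite limits. Take $v^k$ from Condition C(b) and set

$$d^k=R_k(\rho_kv^k_I).$$

The sequences $\rho_kv^k$ and $d^k$ are bounded, and $A_kd^k=\rho_kv_I^k$. Every constraint active at $z^k$ has its index in $I\setminus\{i,i'\}$, where $v^k$ vanishes, so WSONC applies to $d^k$. Moreover,

$$\nabla W(z^k)d^k=\rho_kv^k+r^k,$$

where $r^k$ is bounded and supported in $J$. By the chain rule,

$$\nabla^2_{zz}L=\Big(\nabla^2f-\sum_au^k_a\nabla^2c_a\Big)+\rho_k\nabla W^T\,\nabla^2\psi\,\nabla W,$$

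and the matrix in parentheses is bounded by (i). Therefore WSONC yields

$$0\le O(1)+(\rho_k\psi_i)^3\,\frac{(v^k)^T\nabla^2\psi\,v^k}{\psi_i^3}+\rho_k(r^k)^T\nabla^2\psi\,(2\rho_kv^k+r^k). \tag{6}$$

The middle term tends to $-\infty$ by Condition C(b). The last term is a combination, with bounded coefficients, of numbers $\rho_k\psi_{ab}$ with $a\in J$ and $b\in J\cup\{i,i'\}$. For these indices $W_a(\bar z)>0$ and $W_{b'}(\bar z)=0$, so Condition E and (4) give $\rho_k|\psi_{ab}|\le\Gamma\|u^k\|_1=O(1)$. This contradicts (6).

(iii) The multiplier is unique. By (ii) and ULSC, its biactive entries are positive. □

We compare this argument with earlier ones. The shifted multipliers $u^k$, their sign pattern and the prescribed slopes along $d^k$ are those of Ref. 1, which follows Refs. 2–3. Deducing convergence of multipliers from convergence of full rank matrices is an idea of Scholtes (Ref. 3), who absorbs the small terms into the matrix. We leave them on the right-hand side, so that the same matrix serves in (i) and (ii).

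In Ref. 1, the multipliers are treated by two arguments by contradiction, each passing to a normalized limit, followed by a uniqueness argument. The normalization device is also used in Ref. 9. Equation (5) replaces all three steps. The formula for $d^k$ replaces the two linear systems of Ref. 1 and the perturbation argument linking them.

The last term of (6) corresponds to the terms that Ref. 1 takes to be zero. Condition E is used only to bound it, and the calculation is valid for any bounded solution of $A_kd^k=\rho_kv^k_I$. The proof therefore also covers every instance in which those terms do vanish.

Next we show that Condition E is automatic for a large class of penalties. Call $\psi$ *separable and analytic* if

$$\psi(x,y)=\sum_{i=1}^m\theta_i(x_i,y_i),$$

where each $\theta_i$ is real analytic near every point $(s,0)$ and $(0,s)$ with $s>0$. The two examples of Ref. 1 are of this form, with $\theta_i=xy$ and $\theta_i=(x+y-\sqrt{x^2+y^2})^3$.

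**Proposition 2.1** *If $\psi$ is separable and analytic and satisfies Conditions A and B, then it satisfies Condition E. For such $\psi$, Theorem 2.1 of Ref. 1 therefore holds exactly as stated there.*

**Proof.** In Condition E we have $b\ne a'$, so by separability only $b=a$ needs checking. By symmetry, let $w_a=x_i$, and put $\theta=\theta_i-\theta_i(0,0)$. By Conditions A and B, $\theta(x,0)=0$ for $x>0$, while $\theta>0$ and $\theta_x>0$ in the open quadrant.

Let $\ell\ge1$ be the least integer for which $\kappa(x)=\partial_y^\ell\theta(x,0)/\ell!$ is not identically zero on $(0,\infty)$. Since $\kappa(x)=\lim_{y\downarrow0}\theta(x,y)/y^\ell$, the function $\kappa$ is nonnegative and nondecreasing. A zero of $\kappa$ would make it vanish on an interval, and hence identically, by analyticity. So $\kappa>0$.

Near $(\bar x_i,0)$ we thus have $\theta=y^\ell Q$, with $Q$ analytic and positive. Then

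$$\theta_{xx}=y^\ell Q_{xx},\qquad \theta_y=y^{\ell-1}(\ell Q+yQ_y).$$

If $y=0$, then $\theta_{xx}=0$. If $y>0$ is small, then $|\theta_{xx}|\le\Gamma\theta_y$, and $\theta_y$ is one of the nonnegative summands in Condition E. □

Condition E also follows from Condition D of Ref. 1, in the pointwise form used to prove Proposition 2.1 there. In that form, mixed derivatives between different pairs vanish, and $|\psi_{aa}|\le\Gamma|\psi_a|$ near $\bar w$ when $\bar w_a>0=\bar w_{a'}$.

## 3 Failure of M-Stationarity without Condition E

We now show that Condition E cannot be deleted from Theorem 2.1(ii) or (iii). We do not claim that it is necessary for each individual $\psi$. The idea is to let a strictly complementary pair contribute enough positive curvature to hide the negative curvature of a biactive pair.

### 3.1 The Penalty Function

Let $m=2$ and

$$\psi(x,y)=\tfrac12x_1^2y_1^2+\theta(x_2,y_2),\qquad \theta(x,y)=xy^4+\frac{xy^6(x-1)^2}{(x-1)^2+y^4}, \tag{7}$$

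with $\theta(1,0)=0$.

**Lemma 3.1** *The function (7) is $C^2$ and satisfies Conditions A–C.*

**Proof.** The function $K(s,y)=y^6s^2/(s^2+y^4)$ is smooth off the origin and satisfies $K(\lambda^2s,\lambda y)=\lambda^6K(s,y)$. Its derivatives of order at most two scale with exponent at least $2$, so they tend to zero at the origin. Hence $K$ is $C^2$, and so is $\theta=xy^4+xK(x-1,y)$.

Both summands of $\psi$ vanish on the axes and are positive in the open quadrant. This gives Condition A and the first half of Condition B.

For $x,y>0$, put $\omega=(x-1)/y^2$ and $\chi(\omega)=\omega^2/(1+\omega^2)$. Then $\theta=xy^4(1+y^2\chi)$, and

$$\theta_x=y^4\big(1+y^2\chi+x\chi'\big),\qquad \theta_y=xy^3\big(4+y^2(6\chi-2\omega\chi')\big).$$

We have $0\le\chi\le1$, $\ 0\le\omega\chi'\le2\chi$ and $|\chi'|\le3\sqrt3/8<2/3$. Also, $\chi'\ge0$ when $x\ge1$. Therefore

$$\tfrac13\le\frac{\theta_x}{y^4}\le1+x+y^2,\qquad 4\le\frac{\theta_y}{xy^3}\le4+6y^2.$$

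So both derivatives are positive, and on bounded sets $\theta_x/\theta_y$ lies between two positive multiples of $y/x$. For the first summand of $\psi$, the derivatives are positive and their ratio equals $y/x$. This proves Conditions B and C(a).

Near $(0,0)$, each summand has the form $\vartheta=x^\alpha y^\beta Q$ with $Q$ smooth and positive, where $(\alpha,\beta)$ is $(2,2)$ or $(1,4)$. As $(x,y)\to0$ in the open quadrant,

$$\vartheta^{-1}\big(x\vartheta_x,\ y\vartheta_y,\ x^2\vartheta_{xx},\ xy\vartheta_{xy},\ y^2\vartheta_{yy}\big)\to\big(\alpha,\ \beta,\ \alpha^2-\alpha,\ \alpha\beta,\ \beta^2-\beta\big).$$

Suppose that $\vartheta_x/\vartheta_y\to\tau\in(0,\infty)$, so that $\alpha y/(\beta x)\to\tau$. With $\sigma=\tau^2$, the vector in C(b) is $v=\vartheta_x\big(1,\,-(\alpha/\beta+o(1))\,y/x\big)$. Substitution gives

$$\frac{v^T\nabla^2\vartheta\,v}{\vartheta_x^3}=-\frac{1+\alpha/\beta+o(1)}{x}\to-\infty.$$

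This is Condition C(b). □

### 3.2 Local Minimizers with a Limit That Is Not M-Stationary

Consider (1) with $n=3$, no constraints $g$ or $h$, and

$$f(z)=-z_1-z_2-4z_3-\tfrac12(z_1^2-z_2^2),\qquad G(z)=(z_1,\ 1+z_1-z_2),\qquad H(z)=(z_2,\ z_3). \tag{8}$$

**Theorem 3.1** *For the data (7)–(8) and all small $t>0$, the point $(t,t,t)$ is a strict local minimizer of (2) with $\rho=t^{-3}$ and satisfies WSONC. The limit $\bar z=0$ is feasible for (1) and satisfies the MPCC-LICQ and ULSC, but it is neither M-stationary nor B-stationary. Hence parts (ii) and (iii) of Ref. 1, Theorem 2.1, are false as stated.*

**Proof.** At $z=(t,t,t)$ we have $G=(t,1)$ and $H=(t,t)$, so no constraint of (2) is active. At $(1,t)$,

$$\theta_x=t^4,\quad \theta_y=4t^3,\quad \theta_{xx}=2t^2,\quad \theta_{xy}=4t^3,\quad \theta_{yy}=12t^2.$$

For $\Psi=\psi\circ W$, it follows that

$$t^{-3}\nabla\Psi=(1+t,\ 1-t,\ 4)^T=-\nabla f,$$

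so $z$ is stationary. Furthermore,

$$\begin{aligned}d^T\nabla^2\Psi\,d&=t^2(d_1^2+4d_1d_2+d_2^2)+2t^2(d_1-d_2)^2+8t^3(d_1-d_2)d_3+12t^2d_3^2\\&=t^2(3d_1^2+3d_2^2+12d_3^2)+8t^3(d_1-d_2)d_3 .\end{aligned}$$

The Hessian of $f+t^{-3}\Psi$ is therefore $t^{-1}\operatorname{diag}(3,3,12)+O(1)$, which is positive definite for small $t$.

The origin is feasible for (1). Its active constraints are $G_1,H_1,H_2$, whose gradients are the three unit vectors, so the MPCC-LICQ holds. Since $\nabla f(0)=(-1,-1,-4)^T$, the only biactive pair $(G_1,H_1)$ has multipliers $(-1,-1)$. Thus ULSC holds, while M- and B-stationarity fail. The last assertion follows from Lemma 3.1 on taking $t=1/k$. □

In this example the test direction is $d=(1,-1,0)$. Along it, the biactive pair contributes $-2t^2$ to $d^T\nabla^2\Psi\,d$, while the term discarded in Ref. 1 contributes $8t^2$. Condition E fails because $\theta_{xx}=2t^2$, whereas all first derivatives of $\psi$ are $O(t^3)$.
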